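\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\newtheorem*{thm*}{Theorem}
\theoremstyle{definition}
\newtheorem*{defn*}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\BB}{\mathbb{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\SREC}{\textup{S-REC}}

\title{Generative demixing by averaging:\\ A short proof of Lipschitz signal recovery from subgaussian mixtures}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  A generative neural network describes a class of signals as the Lipschitz
  image of a low-dimensional ball. Berk (2020) showed that two such signals can
  be recovered from a noisy subgaussian mixture whose length is proportional, up
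  to logarithms, to the sum of the latent dimensions. His proof uses a chain of
  nets, a refined Bernstein inequality and Talagrand's majorizing measure
  theorem. We give a self-contained proof of about two pages that needs none of
  these. We average an exponential of the distortion of the mixing matrix over
  pairs of latent codes, and show deterministically that a bound on this one
  number implies recovery. The proof keeps the factor $K^{2}\log K$ in the
  sample complexity, where $K$ is the subgaussian constant, and removes $K$ from
  the remaining logarithms and from the error bound. We also show by examples
  that three details of the original statement must be adjusted.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Generative neural networks are widely used as priors in inverse problems. The
basic guarantee is due to Bora, Jalal, Price and Dimakis~\cite{bora}: a signal
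in the image of a $k$-dimensional ball of radius $r$ under an $L$-Lipschitz map
is determined to accuracy $\delta$ by $O(k\log(Lr/\delta))$ Gaussian
measurements. Their proof establishes a \emph{set-restricted eigenvalue
  condition} ($\SREC$) by chaining along a sequence of nets. Later work, such
as~\cite{liu} on nonlinear observations, follows the same route.

Berk~\cite{berk} extended this guarantee to \emph{demixing}. Let
$G:\R^{k}\to\R^{n}$ and $H:\R^{k'}\to\R^{m}$ be Lipschitz, with constants
$L_{G},L_{H}>0$. One observes
\begin{equation}
  \label{eq:model}
  b=Ax^{*}+\sqrt m\,y^{*}+\eta,\qquad x^{*}=G(u^{*}),\quad y^{*}=H(v^{*}),
\end{equation}
where $A\in\R^{m\times n}$ is subgaussian and $\eta$ is noise. The main theorem
of~\cite{berk} says that least squares over the ranges of $G$ and $H$
approximates both $x^{*}$ and $y^{*}$.

That proof has two parts. The first sharpens a matrix deviation inequality of
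Chen and Liu~\cite{chenliu}. Following~\cite{liaw}, it proves a subgaussian
increment bound in three stages, using the Bernstein inequality of Jeong, Li,
Plan and Y{\i}lmaz~\cite{jeong}, and then applies the majorizing measure
theorem. The second part adapts the chaining of~\cite{bora}, with a union bound
over all scales, an operator norm bound for the remainder and a further net
argument at the coarsest scale. Chen, Liu, Ding and Ng~\cite{cldn} later treated
a quantized form of~\eqref{eq:model}. They combine concentration inequalities
with estimates of Gaussian width and metric entropy, and regard the subgaussian
constant as absolute.

Our proof replaces both parts. The \emph{distortion} of a pair of latent codes
is the factor by which the normalized mixing matrix stretches the secant between
the corresponding signals. We consider one random variable, the average over all
pairs of an exponential of the distortion. By Tonelli's theorem, its expectation
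is controlled by an estimate for a single fixed vector (Lemma~\ref{lem:vector}).
When this average is small, every pair of codes is close to a pair of moderate
distortion. It follows that the local H\"older constant $M$ of the map from
codes to measurements satisfies $M\le M/2+7$, and $\SREC$ follows by the
triangle inequality (Lemma~\ref{lem:average}). The recovery guarantee is
Theorem~\ref{thm:main}. No concentration inequality, covering number or bound on
the supremum of a random process is quoted.

The individual devices have precedents. Passing from a double integral to a
modulus of continuity is the idea of Garsia, Rodemich and Rumsey~\cite{grr}.
Absorbing a H\"older constant that is known to be finite is familiar from proofs
of Morrey's embedding; see, for example,~\cite{krylov}. We bound volumes by
shrinking a convex body toward one of its points, as Blum and Kalai~\cite{blum}
do. In Lemma~\ref{lem:vector}, the splitting into a quadratic and a linear term
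follows~\cite{chenliu,berk}, and truncation at a level of order $K^{2}\log K$ is
the idea of~\cite[Lemma~2.1]{jeong}, here reduced to one pointwise inequality.
The last step, from $\SREC$ to recovery, is the argument
of~\cite[Lemma~4.3]{bora}. Our contribution is the reduction of the theorem to a
single average, which to our knowledge is new for generative priors.

\paragraph{Motivation}

The theorem is not a routine net argument because its sample complexity does not
involve $n$. The matrix $m^{-1/2}A$ can stretch a rounding error by a factor of
order $\sqrt{n/m}$, so rounding to one net and using the operator norm puts
$n/m$ inside the logarithm. Chaining avoids this loss by following the rounding
error through every scale. In the argument below the operator norm only has to
be finite, and its value never enters an estimate.

\section{Background}
\label{sec:background}

We write $\|\cdot\|$ for the Euclidean norm and the associated operator norm,
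and $B^{k}(r)$ for the closed ball of radius $r$ about the origin in $\R^{k}$.
The letters $c$ and $C$ denote positive absolute constants.

\begin{defn*}[{\cite[Definition~1]{bora}}]
  A matrix $\Phi$ satisfies $\SREC(S,\gamma,\delta)$ if
  $\|\Phi(z-z')\|\ge\gamma\|z-z'\|-\delta$ for all $z,z'\in S$.
\end{defn*}

\begin{defn*}[$K$-subgaussian matrix]
  Let $K\ge6/5$. A random matrix $A\in\R^{m\times n}$ is \emph{$K$-subgaussian}
  if its rows $A_{i}$ are independent and, for all unit vectors $x$ and all
  $t\ge0$,
  \[
    \E\langle A_{i},x\rangle=0,\qquad
    \E\langle A_{i},x\rangle^{2}=1,\qquad
    \PP\{|\langle A_{i},x\rangle|\ge t\}\le2e^{-t^{2}/K^{2}}.
  \]
\end{defn*}

The range $K\ge6/5$ includes the range $K\ge(\log2)^{-1/2}$ used in~\cite{berk}.
Fix $k,k'\ge1$ and radii $r,r'>0$. In the notation of that paper,
\begin{gather*}
  \tilde K:=K\sqrt{\log K},\qquad
  B:=\begin{bmatrix}A&\sqrt m\,I_{m}\end{bmatrix},\qquad
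  \tilde B:=m^{-1/2}B,\\
  \BB:=B^{k}(r)\times B^{k'}(r'),\qquad F(u,v):=(G(u),H(v)).
\end{gather*}
Note that $\tilde K>1/2$. The model~\eqref{eq:model} reads $b=Bz^{*}+\eta$ with
$z^{*}=(x^{*},y^{*})$. For $\varepsilon\ge0$, call $\hat z\in F(\BB)$ an
\emph{$\varepsilon$-minimizer} if
\[
  \|B\hat z-b\|\le\min_{z\in F(\BB)}\|Bz-b\|+\varepsilon .
\]
The result to be reproved is the following.

\begin{thm*}[Lipschitz demixing~\cite{berk}, adjusted as in \S\ref{sec:adjust}]
  Let $A$ be $K$-subgaussian, let $z^{*}\in F(\BB)$ and $b=Bz^{*}+\eta$, and let
  $0<\delta\le\frac12\tilde K\min\{L_{G}r,L_{H}r'\}$. If
  \begin{equation}
    \label{eq:berk-m}
    m\ge C\tilde K^{2}\Big(k\log\frac{L_{G}r\tilde K}{\delta}
    +k'\log\frac{L_{H}r'\tilde K}{\delta}\Big),
  \end{equation}
  then, with probability at least $1-\exp(-cm/\tilde K^{2})$, every
  $\varepsilon$-minimizer satisfies
  \begin{equation}
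    \label{eq:berk-error}
    \|\hat z-z^{*}\|\le C\tilde K\min_{z\in F(\BB)}\|z-z^{*}\|
    +C(2\|\eta\|+\delta+\varepsilon).
  \end{equation}
\end{thm*}

\subsection{Three necessary adjustments}
\label{sec:adjust}

The statement above differs from the wording of~\cite{berk} in three details.
Appendix~\ref{app:examples} shows that it becomes false if any one of the
adjustments is dropped.
\begin{enumerate}
\item \emph{The rows are centered.} This is used in the proofs of~\cite{berk},
  although the definition there omits it.
\item \emph{The exponent depends on $K$.} The failure probability is printed
  in~\cite{berk} as $\exp(-cm)$. This is correct for each fixed $K$, but the
  constant cannot be absolute. Its best possible order is $\tilde K^{-2}$, which
  is what we prove.
\item \emph{The logarithms stay away from zero.} The upper bound on $\delta$
  expresses the usual convention that the logarithms in~\eqref{eq:berk-m} are at
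  least a positive constant. Theorem~\ref{thm:main} uses $\log(2+\cdot)$ instead
  and holds for every $\delta>0$.
\end{enumerate}

\section{Lipschitz demixing by averaging}
\label{sec:demixing}

Fix $\delta>0$ and put
\[
  N:=k\log\Big(2+\frac{L_{G}r}{\delta}\Big)
  +k'\log\Big(2+\frac{L_{H}r'}{\delta}\Big),
  \qquad p:=\frac{m}{4800\,\tilde K^{2}} .
\]
We have not tried to optimize numerical constants. Let $\mu$ be the uniform
probability measure on $\BB$. Define the distortion of a pair $s,t\in\BB$, and
its exponential average, by
\[
  D(s,t):=\frac{\|\tilde B(F(s)-F(t))\|}{\|F(s)-F(t)\|},\qquad
  J:=\iint_{\BB\times\BB}\exp\big(p\,|D(s,t)^{2}-1|\big)\dd\mu(s)\dd\mu(t),
\]
with $D(s,t):=1$ when $F(s)=F(t)$. Our first lemma is deterministic. It holds for
any matrix $\tilde B$ with $n+m$ columns.

\begin{lem}[From the average to all pairs]
  \label{lem:average}
  If $p\ge16N$ and $J\le e^{p/2}$, then $\tilde B$ satisfies
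  $\SREC(F(\BB),\frac12,29\delta)$.
\end{lem}

For a subgaussian matrix, the hypothesis on $J$ follows from Markov's inequality
and the estimate in \S\ref{sec:vector}.

\begin{lem}
  \label{lem:srec}
  If $A$ is $K$-subgaussian and $p\ge16N$, then $\tilde B$ satisfies
  $\SREC(F(\BB),\frac12,29\delta)$ with probability at least $1-2e^{-p/4}$.
\end{lem}

This gives the main result, in which the signal may also lie outside $F(\BB)$.

\begin{thm}[Lipschitz demixing]
  \label{thm:main}
  Let $A\in\R^{m\times n}$ be $K$-subgaussian, let $G:\R^{k}\to\R^{n}$ be
  $L_{G}$-Lipschitz and let $H:\R^{k'}\to\R^{m}$ be $L_{H}$-Lipschitz. Fix
  $\delta>0$ and $z^{*}\in\R^{n}\times\R^{m}$, and suppose that
  \[
    m\ge C\tilde K^{2}\Big(k\log\Big(2+\frac{L_{G}r}{\delta}\Big)
    +k'\log\Big(2+\frac{L_{H}r'}{\delta}\Big)\Big).
  \]
  Then the following holds with probability at least
  $1-\exp(-cm/\tilde K^{2})$. For all $\eta\in\R^{m}$ and $\varepsilon\ge0$,
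  every $\varepsilon$-minimizer $\hat z$ for $b=Bz^{*}+\eta$ satisfies
  \begin{equation}
    \label{eq:error}
    \|\hat z-z^{*}\|\le9\min_{z\in F(\BB)}\|z-z^{*}\|
    +\frac{4\|\eta\|+2\varepsilon}{\sqrt m}+58\,\delta .
  \end{equation}
  A single event of this probability serves all $z^{*}\in F(\BB)$.
\end{thm}

Theorem~\ref{thm:main} contains the theorem of \S\ref{sec:background}. Indeed,
if $a:=L_{G}r\tilde K/\delta\ge2$, then $2+L_{G}r/\delta\le2+2a\le a^{3}$, and
likewise for $H$. So $N$ is at most three times the bracket
in~\eqref{eq:berk-m}. Moreover,~\eqref{eq:error} implies~\eqref{eq:berk-error}
because $\tilde K>1/2$ and $m\ge1$.

Lemmas~\ref{lem:average} and~\ref{lem:srec} and Theorem~\ref{thm:main} are
proved in Appendix~\ref{app:demixing}.

\section{The subgaussian constant}
\label{sec:vector}

The distribution of $A$ enters only through the next lemma, which is the source
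of the factor $\tilde K^{2}=K^{2}\log K$. It concerns one fixed vector, and it
takes the place of the increment and deviation inequalities of~\cite{berk}.

\begin{lem}[One vector]
  \label{lem:vector}
  Let $A$ be $K$-subgaussian and $p=m/(4800\tilde K^{2})$. For every unit vector
  $z\in\R^{n}\times\R^{m}$,
  \[
    \E\exp\big(p\,\big|\|\tilde Bz\|^{2}-1\big|\big)\le2e^{p/4}.
  \]
\end{lem}

The proof, in Appendix~\ref{app:vector}, uses a second-order Taylor bound and
the Cauchy--Schwarz inequality.

\section{Conclusion}
\label{sec:conclusion}

The Lipschitz demixing theorem follows from an exponential moment for one vector
and a deterministic lemma about an average. The argument bypasses the deviation
inequality for arbitrary bounded sets, which is a separate result
of~\cite{berk} and is not reproved here.

Since Lemma~\ref{lem:average} uses no randomness, the same proof applies to any
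random mixing matrix that satisfies the conclusion of Lemma~\ref{lem:vector} for
some $p\ge16N$. The lemma also gives a sufficient condition for demixing without
a random matrix, a problem raised in~\cite{berk}. It would be interesting to
know for which pairs of generators $J$ can be bounded in that setting.

\begin{thebibliography}{10}

\bibitem{berk} A.~Berk. Deep generative demixing: Recovering Lipschitz signals
  from noisy subgaussian mixtures. arXiv:2010.06652, 2020.

\bibitem{blum} A.~Blum and A.~Kalai. Universal portfolios with and without
  transaction costs. \emph{Machine Learning}, 35:193--205, 1999.

\bibitem{bora} A.~Bora, A.~Jalal, E.~Price and A.~G. Dimakis. Compressed sensing
  using generative models. In \emph{Proceedings of the 34th International
    Conference on Machine Learning}, pages 537--546, 2017.

\bibitem{chenliu} Jinchi Chen and Y.~Liu. Stable recovery of structured signals
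  from corrupted sub-Gaussian measurements. \emph{IEEE Transactions on
    Information Theory}, 65, 2019.

\bibitem{cldn} Junren Chen, Z.~Liu, M.~Ding and M.~K. Ng. Uniform recovery
  guarantees for quantized corrupted sensing using structured or generative
  priors. arXiv:2401.08402, 2024.

\bibitem{grr} A.~M. Garsia, E.~Rodemich and H.~Rumsey, Jr. A real variable lemma
  and the continuity of paths of some Gaussian processes. \emph{Indiana
    University Mathematics Journal}, 20:565--578, 1970.

\bibitem{jeong} H.~Jeong, X.~Li, Y.~Plan and \"O.~Y{\i}lmaz. Sub-Gaussian
  matrices on sets: Optimal tail dependence and applications. arXiv:2001.10631,
  version of January 2021.

\bibitem{krylov} N.~V. Krylov. \emph{Lectures on Elliptic and Parabolic
    Equations in Sobolev Spaces}. American Mathematical Society, 2008.

\bibitem{liaw} C.~Liaw, A.~Mehrabian, Y.~Plan and R.~Vershynin. A simple tool
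  for bounding the deviation of random matrices on geometric sets. In
  \emph{Geometric Aspects of Functional Analysis}, pages 277--299. Springer,
  2017.

\bibitem{liu} Z.~Liu and J.~Scarlett. The generalized Lasso with nonlinear
  observations and generative priors. In \emph{Advances in Neural Information
    Processing Systems}, 2020. arXiv:2006.12415.

\end{thebibliography}

\appendix

\section[Proofs for Lipschitz demixing]{Proofs for \S\ref{sec:demixing}}
\label{app:demixing}

\subsection{Proof of Lemma~\ref{lem:average}}

\begin{proof}
  Replace $G$ by $u\mapsto\delta^{-1}G(\delta u/L_{G})$ and $r$ by
  $L_{G}r/\delta$, and do likewise for $H$ and $r'$. This divides $F(\BB)$ by
  $\delta$ and leaves $J$ and $N$ unchanged. So we may assume that
  $\delta=L_{G}=L_{H}=1$. Then $F$ is $1$-Lipschitz, and $f:=\tilde BF$
  satisfies
  \begin{equation}
    \label{eq:secant}
    \|f(s)-f(t)\|=D(s,t)\,\|F(s)-F(t)\|\le D(s,t)\,\|s-t\|
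    \qquad(s,t\in\BB).
  \end{equation}

  \textbf{Step 1: every pair is close to a good pair.} We claim that for all
  $s,t\in\BB$ and $0<\theta\le1$ there are $s',t'\in\BB$ with
  \begin{equation}
    \label{eq:good}
    \|s-s'\|\le\theta,\qquad\|t-t'\|\le\theta,\qquad
    |D(s',t')^{2}-1|\le\tfrac34+\tfrac14\log(1/\theta).
  \end{equation}
  Let $a:=\theta/(2+r)^{2}$ and $a':=\theta/(2+r')^{2}$. For $s=(u,v)$, shrink
  $\BB$ toward $s$ to obtain
  \[
    U_{s}:=\big((1-a)u+aB^{k}(r)\big)\times\big((1-a')v+a'B^{k'}(r')\big).
  \]
  By convexity $U_{s}\subseteq\BB$. Its points are within $\theta$ of $s$,
  because $2ar$ and $2a'r'$ are at most $\theta/2$. Since $k+k'\le2N$ and
  $2N\le p/8$,
  \[
    \mu(U_{s})=a^{k}(a')^{k'}=\theta^{k+k'}e^{-2N}\ge(\theta/e)^{p/8}.
  \]
  The mean of $\exp(p|D^{2}-1|)$ over $U_{s}\times U_{t}$ is therefore at most
  $J\,(e/\theta)^{p/4}\le e^{3p/4}\theta^{-p/4}$. Any point $(s',t')$ of
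  $U_{s}\times U_{t}$ at which this function is at most its mean
  satisfies~\eqref{eq:good}.

  \textbf{Step 2: a H\"older bound.} Let $M$ be the least constant such that
  \[
    \|f(s)-f(t)\|\le M\sqrt{\|s-t\|}\qquad
    \text{for all }s,t\in\BB\text{ with }\|s-t\|\le1 .
  \]
  It is finite, since $M\le\|\tilde B\|$. Given $s,t\in\BB$ with
  $h:=\|s-t\|\in(0,1]$, take $s',t'$ from~\eqref{eq:good} with $\theta=h/16$.
  Then $D(s',t')^{2}\le\frac74+\frac14\log(1/\theta)\le2/\theta$.
  By~\eqref{eq:secant},
  \begin{align*}
    \|f(s)-f(t)\|
    &\le\|f(s)-f(s')\|+\|f(t)-f(t')\|+\|f(s')-f(t')\|\\
    &\le2M\sqrt\theta+\sqrt{2/\theta}\,(h+2\theta)
      =\Big(\frac M2+\frac{9\sqrt2}{2}\Big)\sqrt h .
  \end{align*}
  Hence $M\le M/2+7$, and so $M\le14$.

  \textbf{Step 3: the lower bound.} Given any $s,t\in\BB$, take $s',t'$
  from~\eqref{eq:good} with $\theta=1$. Then $D(s',t')\ge\frac12$, and
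  \[
    \|f(s)-f(t)\|\ge\|f(s')-f(t')\|-2M
    \ge\tfrac12\|F(s')-F(t')\|-28
    \ge\tfrac12\|F(s)-F(t)\|-29 .\qedhere
  \]
\end{proof}

\subsection{Proof of Lemma~\ref{lem:srec}}

\begin{proof}
  For fixed $s,t$, the integrand of $J$ has expectation at most $2e^{p/4}$. This
  is trivial if $F(s)=F(t)$. Otherwise it is Lemma~\ref{lem:vector}, applied to
  the unit vector in the direction of $F(s)-F(t)$. Tonelli's theorem gives
  $\E J\le2e^{p/4}$, so $\PP\{J>e^{p/2}\}\le2e^{-p/4}$ by Markov's inequality.
  Now apply Lemma~\ref{lem:average}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}

\begin{proof}
  Take $C=16\cdot4800$, so that $p\ge16N\ge32\log2$. Let $\bar z$ be a point of
  the compact set $F(\BB)$ nearest to $z^{*}$, and put
  $\Delta:=\|\bar z-z^{*}\|$. By Lemma~\ref{lem:vector} and Markov's inequality,
  \begin{equation}
    \label{eq:model-error}
    \|\tilde B(\bar z-z^{*})\|\le2\Delta
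  \end{equation}
  except with probability at most $2e^{-p/4}$. Thus~\eqref{eq:model-error} and
  the conclusion of Lemma~\ref{lem:srec} both hold except with probability at
  most $4e^{-p/4}\le e^{-p/8}=\exp(-cm/\tilde K^{2})$, where $c=1/38400$. On
  this event, every $\varepsilon$-minimizer satisfies
  \[
    \|B(\hat z-\bar z)\|\le\|B\hat z-b\|+\|B\bar z-b\|
    \le2\|B\bar z-b\|+\varepsilon
    \le4\sqrt m\,\Delta+2\|\eta\|+\varepsilon .
  \]
  Applying $\SREC$ to $\hat z$ and $\bar z$ gives
  \[
    \|\hat z-z^{*}\|\le\Delta+2\|\tilde B(\hat z-\bar z)\|+58\delta
    \le9\Delta+\frac{4\|\eta\|+2\varepsilon}{\sqrt m}+58\delta .
  \]
  If $z^{*}\in F(\BB)$, then~\eqref{eq:model-error} always holds, so the event
  does not depend on $z^{*}$.
\end{proof}

\section[Proofs for the subgaussian constant]{Proofs for \S\ref{sec:vector}}
\label{app:vector}

\begin{proof}[Proof of Lemma~\ref{lem:vector}]
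  Write $z=(x,y)$ and $X_{i}:=\langle A_{i},x\rangle$. Since
  $\|x\|^{2}+\|y\|^{2}=1$,
  \begin{equation}
    \label{eq:split}
    \|Bz\|^{2}-m=\sum_{i=1}^{m}\big(X_{i}^{2}-\|x\|^{2}\big)
    +2\sqrt m\sum_{i=1}^{m}y_{i}X_{i}.
  \end{equation}
  Let $X$ be any one of the $X_{i}$, and set $W:=e^{X^{2}/(2K^{2})}$. Then
  $\E X=0$ and $\E X^{2}=\|x\|^{2}\le1$, and the tail bound gives
  $\E W\le1+\int_{1}^{\infty}2w^{-2}\dd w=3$. We treat both sums
  in~\eqref{eq:split} with Taylor's bound
  \begin{equation}
    \label{eq:taylor}
    e^{a}\le1+a+\tfrac12a^{2}e^{|a|}\qquad(a\in\R).
  \end{equation}

  \textbf{The linear term.} Let $\tau\in\R$. From
  $|\tau X|\le K^{2}\tau^{2}+X^{2}/(4K^{2})$ and
  $X^{2}\le2K^{2}e^{X^{2}/(4K^{2})}$ we get
  $X^{2}e^{|\tau X|}\le2K^{2}e^{K^{2}\tau^{2}}W$. Hence~\eqref{eq:taylor} gives
  \begin{equation}
    \label{eq:linear}
    \E e^{\tau X}\le1+3K^{2}\tau^{2}e^{K^{2}\tau^{2}}\le e^{4K^{2}\tau^{2}}.
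  \end{equation}

  \textbf{The quadratic term.} Put $T:=48K^{2}\log K$, so that $p=m/(100T)$.
  Since $K\ge6/5$, we have $T\ge8K^{2}$ and $T\ge12$. We claim the pointwise
  inequality
  \[
    X^{4}e^{X^{2}/T}\le eTX^{2}+64W .
  \]
  If $X^{2}\le T$, the left side is at most $eTX^{2}$. If $X^{2}>T$, it is at
  most $64W$, because
  \[
    X^{4}\le64K^{4}e^{X^{2}/(8K^{2})},\qquad
    K^{4}\le e^{T/(4K^{2})}\le e^{X^{2}/(4K^{2})},\qquad
    e^{X^{2}/T}\le e^{X^{2}/(8K^{2})}.
  \]
  The first of these is $a^{2}\le e^{a}$ for $a\ge0$. Taking expectations in the
  claim gives $\E X^{4}e^{X^{2}/T}\le eT+192\le20T$. So, for $|\tau|\le1/T$,
  inequality~\eqref{eq:taylor} yields
  \begin{equation}
    \label{eq:quadratic}
    \E e^{\tau(X^{2}-\|x\|^{2})}
    \le e^{-\tau\|x\|^{2}}\big(1+\tau\|x\|^{2}+10T\tau^{2}\big)
    \le e^{10T\tau^{2}}.
  \end{equation}

  \textbf{Combining the terms.} Let $\lambda=\pm1/(100T)$. Apply the
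  Cauchy--Schwarz inequality to separate the two sums in~\eqref{eq:split}, and
  then use independence,~\eqref{eq:quadratic} and~\eqref{eq:linear}:
  \begin{align*}
    \E e^{\lambda(\|Bz\|^{2}-m)}
    &\le\prod_{i=1}^{m}\Big(\E e^{2\lambda(X_{i}^{2}-\|x\|^{2})}\;
      \E e^{4\lambda\sqrt m\,y_{i}X_{i}}\Big)^{1/2}\\
    &\le\exp\big((20T+32K^{2})\lambda^{2}m\big)
      \le\exp(24T\lambda^{2}m)\le e^{p/4}.
  \end{align*}
  Since $\lambda(\|Bz\|^{2}-m)=\pm p(\|\tilde Bz\|^{2}-1)$, adding the bounds
  for the two signs proves the lemma.
\end{proof}

\section[Examples for the three adjustments]{Examples for \S\ref{sec:adjust}}
\label{app:examples}

These examples play no part in the proof of Theorem~\ref{thm:main}. In each of
them $n=k+1$ and $k'=1$, and
\[
  G(u)=(u,0),\qquad H(v)=m^{-1/2}v\mathbf{1},\qquad
  z^{*}=0,\qquad\eta=0,\qquad\varepsilon=0,\qquad\delta=1,
\]
where $\mathbf{1}\in\R^{m}$ is the all-ones vector. Thus $L_{G}=L_{H}=1$, and
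every point of $F(\BB)\cap\ker B$ is a $0$-minimizer. Let $r'=\rho$, where
$\rho\ge4$ exceeds the constant $C$ in~\eqref{eq:berk-error}.
Then~\eqref{eq:berk-error} fails whenever $F(\BB)\cap\ker B$ contains a point of
norm at least $\rho$. Below, $\sigma_{i}$ and $\sigma_{i}'$ are independent
uniform signs.

\paragraph{Centering}
Take $k=1$, $r=\rho$ and $A_{i}=(1,\sigma_{i})$. These rows meet every
requirement for $K=2$ except centering. Since $BF(\rho,-\rho)=0$, the
bound~\eqref{eq:berk-error} fails for every $m$ and every realization of $A$.

\paragraph{The exponent}
Take $k=1$, $r=\rho$ and $A_{i}=q^{-1/2}\beta_{i}(\sigma_{i},\sigma_{i}')$. Here
$0<q\le1/2$, and the $\beta_{i}$ are Bernoulli variables of mean $q$,
independent of each other and of the signs. For a unit vector $x$, the variable
$|\langle A_{i},x\rangle|$ is at most $\sqrt{2/q}$ and is nonzero with
probability at most $q$. So $A$ is $K$-subgaussian with
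$K^{2}=2/(q\log(2/q))$, and $q\tilde K^{2}=\log(K^{2})/\log(2/q)\le1$. When
$A=0$ we have $BF(\rho,0)=0$. Hence, for every $m$, the
bound~\eqref{eq:berk-error} fails with probability at least
\[
  (1-q)^{m}\ge e^{-2qm}\ge\exp(-2m/\tilde K^{2}).
\]
Since $K\to\infty$ as $q\to0$, no bound $\exp(-cm)$ with $c$ absolute is
possible, and the exponent in Theorem~\ref{thm:main} has the optimal order.

\paragraph{The logarithms}
Let $A$ have independent uniform sign entries, so that it is $2$-subgaussian by
Hoeffding's inequality. Take $r=1/\tilde K$. The first logarithm
in~\eqref{eq:berk-m} vanishes, so we may fix an $m$ that
satisfies~\eqref{eq:berk-m} for every $k$. Let $A'$ consist of the first $k$
columns of $A$. By the law of large numbers, $k^{-1}A'(A')^{T}\to I_{m}$ in
probability as $k\to\infty$. With probability tending to one, $A'B^{k}(r)$
therefore contains the ball $B^{m}(r\sqrt k/2)$, and hence the point
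$-\rho\mathbf{1}$. Then $BF(u,\rho)=0$ for some $u\in B^{k}(r)$,
and~\eqref{eq:berk-error} fails.

\end{document}
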